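# ON SPLIT NULL POINT AND FIXED POINT PROBLEMS: STRONG CONVERGENCE IS THE SAME FOR ALL BALANCED METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial and self-adaptive algorithms for the Split Null Point Problem (SNPP) usually carry a viscosity term that forces strong convergence. In this paper, we ask whether the need for this term depends on the algorithm or only on the problem. We consider a consistent SNPP in Hilbert spaces, together with the fixed point problem of a strict pseudo-contraction. We introduce a class of *balanced* methods without viscosity. It contains sequential and parallel schemes with constant or self-adaptive step sizes and non-vanishing inertia, provided that the operators keep fixed relative weights and the parameters obey explicit bounds. To each run we attach its weak limit and its limiting distance from that point. We prove that the closure of the set of these pairs is the same for all balanced methods. Hence, if one of them converges strongly from every point near one solution, then all of them converge strongly from every starting point. We give applications to CQ algorithms, to the Chambolle–Dossal form of FISTA and to proximal extragradient methods. Examples show that the conclusion can fail if the relative weights are changed, or if the mapping is only demimetric.

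**Keywords.** Inertial method; Nonlinear semigroup; Self-adaptive step size; Split null point problem; Strong convergence.

**2020 Mathematics Subject Classification.** 47H05, 47H20, 47J25, 65K15.

## 1. INTRODUCTION

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear with adjoint $A^*$, and $B_i:H_i\to2^{H_i}$ are maximal monotone. We write $J^B_\lambda=(I+\lambda B)^{-1}$. The Split Null Point Problem (SNPP) asks for a point of
$$\Omega=\{x\in H_1:0\in B_1x,\ 0\in B_2(Ax)\}.$$
When $B_1$ and $B_2$ are normal cones, this is the split feasibility problem. Given also a mapping $T:H_1\to H_1$, one looks for a point of $\Gamma=\Omega\cap\operatorname{Fix}T$.

In [11], Byrne, Censor, Gibali and Reich proved weak convergence of the iteration
$$x_{n+1}=J^{B_1}_\lambda\big(x_n-\gamma A^*(I-J^{B_2}_\lambda)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2.\tag{1.1}$$
For split feasibility, (1.1) is the CQ algorithm [10]. In [18], López, Martín-Márquez, Wang and Xu gave the CQ algorithm a self-adaptive step size that does not involve $\|A\|$.

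In [19], Mewomo, Owolabi, Alakoya and Akinyemi studied the following scheme for a demimetric mapping $T$:
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\quad r_n=(I-J^{B_2}_{\lambda_n})Aw_n,\\ y_n=J^{B_1}_{\lambda_n}(w_n-\gamma_nA^*r_n),\quad \gamma_n=\tau_n\|r_n\|^2/\|A^*r_n\|^2,\\ x_{n+1}=\alpha_nf(w_n)+\beta_ny_n+\xi_n\big((1-\sigma_n)y_n+\sigma_nTy_n\big).\end{cases}\tag{1.2}$$
They obtained strong convergence by means of the viscosity term $\alpha_nf(w_n)$, where $f$ is a contraction.

Without such a term, strong convergence has been examined one method at a time. Counterexamples exist for averaged nonexpansive iterations [15], gradient flows [2], the proximal point algorithm [16], alternating projections [17], averaged projections [7] and FISTA [14]. Positive results exist for odd mappings [3], for linear mappings with variable relaxation [4], and for FISTA on affinely constrained quadratic problems [5]. This leaves the following question about the other ingredients of (1.2).

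*On a given problem, can self-adaptive step sizes, inertia or a different splitting create strong convergence, or destroy it?*

The closest earlier work is the theory of asymptotic equivalence between a semigroup and its discretizations; see Passty [21], Contreras and Peypouquet [13], and the survey [22, Section 8]. It compares an iterate with a trajectory at the corresponding time. The results of this kind known to us require square-summable step sizes or, as in Güler [16], a subdifferential. The step sizes in (1.2) are bounded away from zero and may be unbounded. Also close is [7], where Bauschke, Matoušková and Reich carried Hundal's particular example from alternating to averaged projections.

We answer the question negatively when $T$ is a strict pseudo-contraction and the method is *balanced* (Definition 3.2). Roughly, this means that the operators keep fixed relative weights and that the parameters stay in a stable range. The answer is quantitative. If $x_n\rightharpoonup\bar x$, consider the pair $(\bar x,\lim\|x_n-\bar x\|)$. As the starting point ranges over a ball centred at a solution, these pairs fill a set whose closure does not depend on the method. The statement concerns all starting points together; two methods started at the same point may have different limits.

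The proof does not match times. Instead, a minimum principle shows that a trajectory of the associated flow stays near the *set* of iterates. Its hypothesis is a discrete form of Bénilan's integral inequality (see [22]), and the argument is in the spirit of flow-invariance theorems [9].

Section 2 contains preliminaries, and Section 3 presents the algorithms. The main theorem is proved in Section 4 and applied in Section 5. Section 6 shows by examples that neither the fixed weights nor the assumption on $T$ can be dropped. Section 7 concludes.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and refer to [6] for standard facts. If $B$ is maximal monotone, then $G=I-J^B_\lambda$ is firmly nonexpansive, that is, $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$. Moreover, $Gx/\lambda\in B(x-Gx)$.

For $\psi<1$, a mapping $T$ is a *$\psi$-strict pseudo-contraction* if
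$$2\langle x-y,(I-T)x-(I-T)y\rangle\ge(1-\psi)\|(I-T)x-(I-T)y\|^2\quad\text{for all }x,y.$$
It is *$\psi$-demimetric* if $\operatorname{Fix}T\ne\emptyset$ and this inequality holds whenever $y\in\operatorname{Fix}T$.

We use Opial's lemma: if $\Gamma\neq\emptyset$, if $\lim\|x_n-q\|$ exists for each $q\in\Gamma$, and if all weak cluster points lie in $\Gamma$, then $\{x_n\}$ converges weakly. The same holds for curves. We also use Minty's argument: if $F$ is continuous and $\langle Fz,q-z\rangle\le0$ for all $z$, then $Fq=0$.

**Definition 2.1.** A sequence $\{x_n\}$ has *end* $(\bar x,\omega)\in H\times[0,\infty)$ if $x_n\rightharpoonup\bar x$ and $\|x_n-\bar x\|\to\omega$. Ends of curves are defined in the same way.

Thus the end consists of the asymptotic centre and radius, and convergence is strong exactly when $\omega=0$. We denote the Hilbert norm of $H\times\mathbb R$ by $|\cdot|$ and put $\hat z=(z,0)$.

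**Lemma 2.1.** *If $\{x_n\}$ and $\{x_n'\}$ have ends $\zeta$ and $\zeta'$, then $\|x_n-z\|\to|\zeta-\hat z|$ for all $z$, and $|\zeta-\zeta'|\le\liminf\|x_n-x_n'\|$.*

*Proof.* Let $\bar x$ and $\bar x'$ be the weak limits. Then
$$\|x_n-x_n'\|^2=\|\bar x-\bar x'\|^2+\|(x_n-\bar x)-(x_n'-\bar x')\|^2+o(1).$$
Take $x_n'=z$ for the first claim, and use the triangle inequality for the second. □

Let $F:H\to H$, and let $R$ map $H$ into another Hilbert space. Assume that, for some $\ell>0$ and all $x,y$,
$$\langle Fx-Fy,x-y\rangle\ge\|Rx-Ry\|^2,\quad \|Fx-Fy\|\le\ell\|Rx-Ry\|,\quad \Gamma:=F^{-1}0=R^{-1}0\ne\emptyset.\tag{2.1}$$
Then $F$ and $R$ are Lipschitz, and $\dot y=-Fy$ defines a semigroup $S(t)$ of nonexpansive mappings.

**Lemma 2.2.** *Assume (2.1), and let $p\in\Gamma$.*

*(i) Each trajectory $y(t)=S(t)x$ satisfies $Ry(t)\to0$ and has an end $E(x)\in\Gamma\times[0,\infty)$. The mapping $E$ is nonexpansive, and*
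$$\Lambda_p(x):=\|x-p\|^2-|E(x)-\hat p|^2=2\int_0^\infty\langle Fy,y-p\rangle\,dt.$$

*(ii) Let $\Sigma$ be the closure of $E(H)$. For each $\zeta\in\Sigma$, there are points $z_k$ with*
$$E(z_k)\to\zeta,\qquad Rz_k\to0,\qquad\|z_k-p\|\to|\zeta-\hat p|.\tag{2.2}$$

*(iii) For each $\zeta\in\Sigma$, the segment from $\hat p$ to $\zeta$ lies in $\Sigma$.*

*Proof.* (i) We have $\frac{d}{dt}\|y-p\|^2=-2\langle Fy,y-p\rangle\le-2\|Ry\|^2$. So $y$ is bounded, and $Ry(\cdot)$ is Lipschitz and square integrable. Hence $Ry(t)\to0$ and $Fy(t)\to0$. By monotonicity and Minty's argument, the weak cluster points lie in $\Gamma$. Opial's lemma and Lemma 2.1 give the rest.

(ii) Choose $x^k$ with $E(x^k)\to\zeta$, and put $z_k=S(t_k)x^k$ with $t_k$ sufficiently large.

(iii) Let $s\in[0,1]$ and $\zeta_k=E(p+s(z_k-p))$. Then $|\zeta_k-\hat p|\le s\|z_k-p\|$ and $|\zeta_k-E(z_k)|\le(1-s)\|z_k-p\|$. The identity for the norm of a convex combination gives
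$$|\zeta_k-(1-s)\hat p-sE(z_k)|^2\le s(1-s)\Lambda_p(z_k)\to0.\qquad\square$$

## 3. THE ALGORITHMS

Let $T$ be a $\psi$-strict pseudo-contraction with $\Gamma=\Omega\cap\operatorname{Fix}T\neq\emptyset$. Fix $0<\sigma\le(1-\psi)/2$ and $0<d<2$. The mappings
$$G_1=I-J_1^{B_1},\qquad G_2=I-J_1^{B_2},\qquad G_3=\sigma(I-T)$$
are firmly nonexpansive. Therefore
$$Fx=G_1x+A^*G_2Ax+G_3x,\qquad Rx=(G_1x,G_2Ax,G_3x)\tag{3.1}$$
satisfy (2.1), with this $\Gamma$ and with $\ell^2=2+\|A\|^2$.

**Algorithm 3.1 (sequential).**

**Step 0.** Choose $x_0=x_1\in H_1$ and set $n=1$.

**Step 1.** Compute $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $r_n=(I-J^{B_2}_{\lambda_n})Aw_n$.

**Step 2.** Choose $\gamma_n$ with $\gamma_n\|A^*r_n\|^2\le d\|r_n\|^2$, and compute $y_n=J^{B_1}_{\gamma_n\lambda_n}(w_n-\gamma_nA^*r_n)$.

**Step 3.** Compute $x_{n+1}=y_n-\gamma_n\lambda_n\sigma(y_n-Ty_n)$. Increase $n$ and go to Step 1.

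**Algorithm 3.2 (parallel).**

**Step 0.** Choose $x_0=x_1\in H_1$ and set $n=1$.

**Step 1.** Compute $w_n=x_n+\theta_n(x_n-x_{n-1})$ and
$$r_n^1=(I-J^{B_1}_{\lambda_n})w_n,\qquad r_n^2=(I-J^{B_2}_{\lambda_n})Aw_n,\qquad r_n^3=\lambda_n\sigma(I-T)w_n.$$

**Step 2.** Put $q_n=r_n^1+A^*r_n^2+r_n^3$, and choose $\gamma_n$ with $\gamma_n\|q_n\|^2\le d\sum_i\|r_n^i\|^2$.

**Step 3.** Compute $x_{n+1}=w_n-\gamma_nq_n$. Increase $n$ and go to Step 1.

The parameters may depend on the iterates in any way, subject to the following conditions. The constants $a,b,\theta$ must not depend on the starting point.

- (C1) $0<a\le\lambda_n\le1$ and $\gamma_n\ge a$.
- (C2) In Algorithm 3.1, $\gamma_n\le b<\infty$, where $b\le d$ unless $T=I$.
- (C3) $0\le\theta_n\le\theta<1$ and $\theta(1+\theta)<\kappa(1-\theta)^2$. Here $\kappa=\frac{2-d}{2+d}$ for Algorithm 3.1 and $\kappa=\frac{2-d}{d}$ for Algorithm 3.2.

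**Remark 3.1.** Let $0<\tau\le\tau_n\le d$. The two algorithms allow, respectively, the self-adaptive rules
$$\gamma_n=\tau_n\min\Big\{1,\frac{\|r_n\|^2}{\|A^*r_n\|^2}\Big\},\qquad\gamma_n=\tau_n\frac{\sum_i\|r_n^i\|^2}{\|q_n\|^2},$$
with $\gamma_n=\tau_n$ when the denominator vanishes. Both give $\gamma_n\ge\tau/(2+\|A\|^2)$, and the second may be unbounded. For $\kappa=1$, (C3) is the bound $\theta<1/3$ of Alvarez and Attouch [1]. The $\theta_n$ need not vanish or be monotone.

**Remark 3.2.** Algorithm 3.1 is modelled on (1.2) without viscosity. The essential change is that the parameters of $B_1$ and $T$ are proportional to $\gamma_n$. Iteration (1.1) is Algorithm 3.1 for the operators $(\lambda/\gamma)B_1$ and $\lambda B_2$, with $T=I$, $\lambda_n=1$ and $\theta_n=0$.

The next definitions apply to any pair $(F,R)$ satisfying (2.1).

**Definition 3.1.** Let $\kappa,K,h>0$. A pair $(w,w^+)$ is a *$(\kappa,K,h)$-step* if $w^+=w-\eta u$ with $\eta\ge h$, and there are $\alpha,\beta\ge0$ such that
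$$\langle u-Fz,w-z\rangle\ge\alpha+\|Rz\|^2-\beta\|Rz\|\quad\text{for all }z\in H,\tag{3.2}$$
$$\Delta:=2\eta\alpha-\|w^+-w\|^2\ge\kappa\|w^+-w\|^2,\qquad\eta\beta^2\le K^2\Delta.\tag{3.3}$$

**Definition 3.2.** Let $\mathcal D\subset H$ satisfy $\operatorname{dist}(z,\mathcal D)\le\|Rz\|$ for all $z$. Unless stated otherwise, $\mathcal D=H$. A *balanced method* assigns to each $x\in\mathcal D$ a sequence with $x_0=x_1=x$ such that every $(w_n,x_{n+1})$ is a $(\kappa,K,h)$-step, where
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad0\le\theta_n\le\theta<1,\qquad\theta(1+\theta)<\kappa(1-\theta)^2.$$
The constants $\kappa,K,h,\theta$ must not depend on $x$ or $n$.

**Lemma 3.1.** *Under (C1)–(C3), Algorithms 3.1 and 3.2 are balanced for (3.1).*

*Proof.* Drop the index $n$. Put $\eta=\gamma\lambda\ge a^2$ and $Rz=(g_1,g_2,g_3)$.

For Algorithm 3.2, put $v_i=r^i/\lambda$, $v=(v_1,v_2,v_3)$ and $u=v_1+A^*v_2+v_3$. We have $v_2\in B_2(Aw-\lambda v_2)$ and $g_2\in B_2(Az-g_2)$. Hence
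$$\langle v_2-g_2,Aw-Az\rangle\ge\langle v_2-g_2,\lambda v_2-g_2\rangle\ge\lambda\|v_2\|^2+\|g_2\|^2-2\|v_2\|\|g_2\|.\tag{3.4}$$
The analogous lower bound for $\langle v_i-g_i,w-z\rangle$ holds for $i=1$ by the same argument, and for $i=3$ by firm nonexpansiveness. Adding gives (3.2) with $\alpha=\lambda\|v\|^2$ and $\beta=2\|v\|$. Step 2 says that $\|w^+-w\|^2\le d\eta\alpha$. Thus $\Delta\ge(2-d)\eta\alpha$, and (3.3) holds with $K^2=4/(a(2-d))$.

For Algorithm 3.1, put $v_2=r/\lambda$ and $v_3=G_3y$. Write $y=w-\eta(v_1+A^*v_2)$ with $v_1\in B_1y$, and define $v$ and $u$ as before. Then $w^+=w-\eta u$. Besides (3.4), we have
$$\langle v_1-g_1,y-z\rangle\ge\|g_1\|^2-\|v_1\|\|g_1\|,\qquad\langle v_3-g_3,y-z\rangle\ge\|v_3-g_3\|^2.$$
Add these three inequalities, and add $\langle v_1+v_3-g_1-g_3,w-y\rangle$ to both sides. This gives (3.2) with
$$\alpha=\lambda\|v_2\|^2+\|v_3\|^2+\langle v_1+v_3,w-y\rangle,\qquad\beta=2\|v\|+2\|w-y\|.$$
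Expanding, we find
$$\Delta=\eta^2\|v_1\|^2+\big(2\eta\lambda\|v_2\|^2-\eta^2\|A^*v_2\|^2\big)+\eta(2-\eta)\|v_3\|^2.$$
By Step 2, (C2) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\Delta&\ge\eta^2\|v_1\|^2+(2-d)\eta\big(\lambda\|v_2\|^2+\|v_3\|^2\big)\\&\ge\|\eta v_1\|^2+\tfrac{2-d}{d}\big(\|\eta A^*v_2\|^2+\|\eta v_3\|^2\big)\ge\tfrac{2-d}{2+d}\|\eta u\|^2.\end{aligned}\tag{3.5}$$
In particular, $\alpha\ge0$ and $\Delta\ge\eta\min\{a^2,(2-d)a\}\|v\|^2$. Since $\|w-y\|\le b(1+\|A\|)\|v\|$, (3.3) follows. □

## 4. CONVERGENCE ANALYSIS

In this section, $(F,R)$ is any pair satisfying (2.1). We begin with the minimum principle.

**Lemma 4.1.** *Let $p\in\Gamma$, $x_0=x_1$ and $w_n=x_n+\theta_n(x_n-x_{n-1})$ with $\theta_n\in[0,1]$. Put $\delta_n=\|x_n-x_{n-1}\|^2$. Suppose that there are $h_n\ge h>0$, $\varepsilon_n\in\mathbb R$ and $K_0\ge0$ such that, for all $z\in H$ and $n\ge1$,*
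$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-2h_n\langle Fz,w_n-z\rangle+\varepsilon_n+2K_0h_n\langle Fz,z-p\rangle.\tag{4.1}$$
*Define $c_0=c_1=0$ and*
$$c_{n+1}=c_n+\theta_n(c_n-c_{n-1})+\theta_n(1+\theta_n)\delta_n+\varepsilon_n.\tag{4.2}$$

*(i) For each $q\in\Gamma$, the sequence $\|x_n-q\|^2-c_n$ is nonincreasing.*

*(ii) Suppose also that $c_n\to c\in\mathbb R$, that $\delta_n\to0$, and that $\{x_n\}$ converges weakly to a point of $\Gamma$. Then $\{x_n\}$ has an end $\zeta$, and*
$$|\zeta-E(x_1)|^2\le c+K_0\Lambda_p(x_1).$$
*If $K_0=0$, then $\zeta\in\Sigma$.*

*Proof.* Put $X_n(z)=\|x_n-z\|^2-c_n$ and $W_n=(1+\theta_n)X_n-\theta_nX_{n-1}$. The identity
$$\|w_n-z\|^2=(1+\theta_n)\|x_n-z\|^2-\theta_n\|x_{n-1}-z\|^2+\theta_n(1+\theta_n)\delta_n$$
and (4.2) give
$$W_n(z)=\|w_n-z\|^2-c_{n+1}+\varepsilon_n.$$
With $\varphi(z)=2K_0\langle Fz,z-p\rangle\ge0$, inequality (4.1) becomes
$$X_{n+1}(z)\le W_n(z)-2h_n\langle Fz,w_n-z\rangle+h_n\varphi(z).\tag{4.3}$$

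(i) At $z=q$, (4.3) reads $X_{n+1}-X_n\le\theta_n(X_n-X_{n-1})$. Since $X_1=X_0$, the claim follows by induction.

(ii) Applying (i) to the weak limit shows that the end $\zeta=(\bar x,\omega)$ exists. It is also the end of $\{w_n\}$. By (4.2), $\varepsilon_n\to0$, so
$$m(z)=\inf_{n\ge1}W_n(z)$$
is finite. Since $X_1=W_1$ and $X_n=(W_n+\theta_nX_{n-1})/(1+\theta_n)$, each $X_n$ is a convex combination of $W_1,\dots,W_n$. Thus $X_n\ge m$ for all $n\ge1$.

Fix $N\ge1$, and let $y(t)=S(t)w_N$. By (4.3),
$$\frac{d}{dt}W_n(y(t))=2\langle Fy,w_n-y\rangle\le\frac{W_n(y)-m(y)}{h}+\varphi(y).$$
Both $\{w_n\}$ and $y$ are bounded, and $F$ is Lipschitz. So these derivatives are Lipschitz in $t$, uniformly in $n$. Hence there is $M$ such that, for all $n$ and all $t,s\ge0$,
$$W_n(y(t+s))\le W_n(y(t))+\frac sh\big(W_n(y(t))-m(y(t))\big)+s\varphi(y(t))+Ms^2.$$
Let $n$ run through a minimizing sequence for $m(y(t))$. We obtain
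$$m(y(t+s))\le m(y(t))+s\varphi(y(t))+Ms^2.$$
Sum over a partition of $[0,t]$ and let its mesh tend to zero. By Lemma 2.2(i),
$$m(y(t))\le m(w_N)+K_0\Lambda_p(w_N)\le\varepsilon_N-c_{N+1}+K_0\Lambda_p(w_N)=:m_N.$$

Choose $n_k$ with $W_{n_k}(y(k))\le m_N+1/k$, and write $E(w_N)=(\bar y,\omega')$. After passing to a subsequence, one of two cases occurs.

*Case 1: $n_k\to\infty$.* Then Lemma 2.1 gives $|\zeta-E(w_N)|^2-c\le m_N$.

*Case 2: $n_k=n$ is constant.* Then Lemma 2.1 gives $W_n(\bar y)+\omega'^2\le m_N$. Since $\bar y\in\Gamma$, (4.3) and (i) yield
$$W_n(\bar y)\ge X_{n+1}(\bar y)\ge\lim_jX_j(\bar y)=\|\bar x-\bar y\|^2+\omega^2-c.$$
As $(\omega-\omega')^2\le\omega^2+\omega'^2$, we reach the same inequality as in Case 1.

Therefore
$$|\zeta-E(w_N)|^2\le c-c_{N+1}+\varepsilon_N+K_0\Lambda_p(w_N).$$
For $N=1$, we have $w_1=x_1$ and $c_2=\varepsilon_1$, which gives the stated bound. If $K_0=0$, the right side tends to zero as $N\to\infty$, so $\zeta\in\Sigma$. □

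We apply this lemma twice to the same sequence, once with $\varepsilon_n\ge0$ and once with $\varepsilon_n\le0$.

**Lemma 4.2.** *For a balanced method $\mathcal M$, the sequence started at $x\in\mathcal D$ has an end $E_{\mathcal M}(x)$. There is a constant $M_0$ such that, for all $x\in\mathcal D$ and $p\in\Gamma$,*

- *(P1) $E_{\mathcal M}(x)\in\Sigma$;*
- *(P2) $|E_{\mathcal M}(x)-\hat p|\le\|x-p\|$;*
- *(P3) $|E_{\mathcal M}(x)-E(x)|^2\le M_0\big(\Lambda_p(x)+\langle Fx,x-p\rangle\big)$.*

*Proof.* Let $h_n$ and $\Delta_n$ be the numbers $\eta$ and $\Delta$ of the $n$th step. Expanding the square and using (3.2) and (3.3), we get
$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-2h_n\langle Fz,w_n-z\rangle-\Delta_n-2h_n\|Rz\|^2+2K\sqrt{h_n\Delta_n}\,\|Rz\|.$$
Put $\chi=\theta(1+\theta)/(\kappa(1-\theta)^2)<1$. By Young's inequality and $\|Rz\|^2\le\langle Fz,z-p\rangle$, inequality (4.1) holds for each of the choices
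$$\text{(a)}\ \ \varepsilon_n=K^2\Delta_n,\ \ K_0=0;\qquad\qquad\text{(b)}\ \ \varepsilon_n=-\frac{1+\chi}2\Delta_n,\ \ K_0=\frac{K^2}{1-\chi}.$$

Define $s_1=s_1'=0$ and
$$s_{n+1}=\theta_ns_n+\Delta_n,\qquad s_{n+1}'=\theta_ns_n'+\theta_n(1+\theta_n)\delta_n.$$
Then $c_n-c_{n-1}$ equals $s_n'+K^2s_n$ in case (a), and $s_n'-\frac{1+\chi}2s_n$ in case (b). By convexity of the squared norm,
$$\delta_{n+1}\le\theta_n\delta_n+\frac{\|x_{n+1}-w_n\|^2}{1-\theta_n}\le\theta_n\delta_n+\frac{\Delta_n}{\kappa(1-\theta)}.$$
Thus $\delta_n\le s_n/(\kappa(1-\theta))$, and
$$\sum_{n\le N}s_n'\le\frac{\theta(1+\theta)}{1-\theta}\sum_{n\le N}\delta_n\le\chi\sum_{n\le N}s_n.$$
In case (b), it follows that $c_N\le-\frac{1-\chi}2\sum_{n\le N}s_n\le0$. Lemma 4.1(i) now gives
$$\|x_N-p\|^2+\frac{1-\chi}2\sum_{n\le N}s_n\le\|x-p\|^2.\tag{4.4}$$
Hence $s_n$, $s_n'$, $\delta_n$ and $\Delta_n$ are summable, and $\{c_n\}$ converges in both cases. By Lemma 4.1(i), $\lim\|x_n-q\|$ exists for each $q\in\Gamma$.

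Since $x_{n+1}-w_n\to0$ and $h_n\ge h$, case (a) of (4.1) gives $\limsup\langle Fz,w_n-z\rangle\le0$ for every $z$. By Minty's argument and Opial's lemma, $\{x_n\}$ converges weakly to a point of $\Gamma$.

Lemma 4.1(ii) now gives (P1) in case (a). It gives (P3) in case (b), where $c\le0$. Finally, (P2) follows from (4.4). □

**Theorem 4.1.** *Let $(F,R)$ satisfy (2.1), and let $\mathcal M$ be a balanced method. In particular, when $T$ is a strict pseudo-contraction and $\Omega\cap\operatorname{Fix}T\neq\emptyset$, one may take the pair (3.1) and either of Algorithms 3.1 and 3.2 under (C1)–(C3).*

*(i) For every $p\in\Gamma$ and $0<r\le\infty$,*
$$\overline{\{E_{\mathcal M}(x):x\in\mathcal D,\ \|x-p\|<r\}}=\{\zeta\in\Sigma:|\zeta-\hat p|\le r\}.$$
*The right side does not depend on $\mathcal M$.*

*(ii) If $\Sigma=\Gamma\times\{0\}$, then $\mathcal M$ converges strongly from every point of $\mathcal D$. Otherwise, every neighbourhood of every solution contains an open set $O$ meeting $\mathcal D$ such that $\mathcal M$ converges weakly, but not strongly, from every point of $O\cap\mathcal D$.*

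*Consequently, if one balanced method converges strongly from all its starting points near one solution, then every balanced method converges strongly from all its starting points. This happens exactly when all trajectories of $\dot y=-Fy$ converge strongly.*

*Proof.* (i) The inclusion $\subset$ follows from (P1) and (P2).

For the reverse inclusion, Lemma 2.2(iii) shows that it suffices to treat $\zeta\in\Sigma$ with $|\zeta-\hat p|<r$. Take $z_k$ as in (2.2). Since $\operatorname{dist}(z_k,\mathcal D)\to0$ and $E,R$ are Lipschitz, we may assume that $z_k\in\mathcal D$. Let $\Psi(x)$ denote the right side of (P3). By (2.2), $\Psi(z_k)\to0$, and $\|z_k-p\|<r$ for large $k$. Thus $E_{\mathcal M}(z_k)\to\zeta$.

(ii) The first assertion follows from (P1). Suppose that $\Sigma\ne\Gamma\times\{0\}$, and let $p\in\Gamma$ and $r>0$. By Lemma 2.2(iii), there is $\zeta=(q,\omega)\in\Sigma$ with $\omega>0$ and $|\zeta-\hat p|<r$. The set
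$$O=\big\{x:\|x-p\|<r,\ \ |E(x)-\zeta|+\sqrt{\Psi(x)}<\omega\big\}$$
is open, and it contains the points $z_k\in\mathcal D$ constructed above for large $k$. For $x\in O\cap\mathcal D$, (P3) gives $|E_{\mathcal M}(x)-\zeta|<\omega$. So the second coordinate of $E_{\mathcal M}(x)$ is positive. □

**Remark 4.1.** By (i), the supremum of $\lim\|x_n-\bar x\|$ over the starting points in an open ball about a solution is exactly the same for all balanced methods. Also, $\Sigma$ is unchanged when $B_1$, $B_2$ and $\sigma$ are multiplied by a common factor $\lambda\in(0,1]$. Indeed, Algorithm 3.2 for the new data with $\lambda_n=1$ is Algorithm 3.2 for the old data with $\lambda_n=\lambda$.

## 5. APPLICATIONS

**5.1. Split feasibility problem.** Let $C\subset H_1$ and $Q\subset H_2$ be closed and convex, with $C\cap A^{-1}Q\ne\emptyset$. Take $B_1=N_C$, $B_2=N_Q$ and $T=I$. Normal cones are unchanged by positive factors, so relative weights play no role here.

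**Theorem 5.1.** *The conclusions of Theorem 4.1 hold, with one and the same set $\Sigma$, for the following methods:*

*(a) the CQ algorithm $x_{n+1}=P_C(x_n-\gamma A^*r_n)$, where $r_n=(I-P_Q)Ax_n$, $\gamma>0$ and $\gamma\|A\|^2<2$;*

*(b) its self-adaptive version [18], started in $\mathcal D=C$, with $\gamma_n=\tau_n\|r_n\|^2/\|A^*r_n\|^2$ and $0<\tau\le\tau_n\le d<2$ (and $\gamma_n=\tau_n$ if $A^*r_n=0$);*

*(c) Algorithms 3.1 and 3.2 under (C1)–(C3).*

*Proof.* Lemma 3.1 covers (a) and (c). In (b), the steps are bounded below, but (C2) may fail. We use the notation of the second part of the proof of Lemma 3.1, with $\lambda=1$ and $v_3=g_3=0$. Since $w\in C$, $v_1\in N_C(y)$ and $g_1=z-P_Cz$,
$$\begin{aligned}\langle v_1-g_1,w-z\rangle&=\langle v_1,w-y\rangle+\langle v_1,y-P_Cz\rangle+\langle g_1,P_Cz-w\rangle+\|g_1\|^2-\langle v_1,g_1\rangle\\&\ge\langle v_1,w-y\rangle+\|g_1\|^2-\|v_1\|\|g_1\|.\end{aligned}$$
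So (3.2) holds with the same $\alpha$ and with $\beta=2\|v\|$. Moreover,
$$\eta\|v_1\|=\operatorname{dist}(w-\eta A^*v_2,C)\le\eta\|A\|\|v_2\|.$$
Now (3.5) gives (3.3) without an upper bound on $\eta$. Finally, $\operatorname{dist}(z,C)\le\|Rz\|$. □

With $A=I$, we obtain the following statement for every pair of intersecting closed convex sets. The iterates of $P_CP_Q$ converge strongly from every point if and only if those of $\frac12(P_C+P_Q)$ do. Likewise, Hundal's sets [17] form a counterexample for every method in Theorem 5.1.

**5.2. Split minimization problem.** Let $B_i=\partial f_i$, where the $f_i$ are proper, convex and lower semicontinuous. Let $T=I$ and $\Gamma\neq\emptyset$. For $\gamma>0$ with $\gamma\|A\|^2\le1$, put
$$U=J_\gamma^{B_1}(I-\gamma A^*G_2A).$$
Let $\tilde f_2$ be the Moreau envelope of $f_2$ with parameter $1$, and let $\Phi$ be $\gamma(f_1+\tilde f_2\circ A)$ minus its minimum. Then $U$ is the associated proximal gradient mapping, and $\operatorname{Fix}U=\operatorname{Argmin}\Phi=\Gamma$. With $\tilde F=I-U$, the inequality of Beck and Teboulle [8] reads
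$$\Phi(Uw)\le\Phi(v)+\langle\tilde Fw,w-v\rangle-\tfrac12\|\tilde Fw\|^2\quad\text{for all }w,v.\tag{5.1}$$

Fix $\varrho>2$. Put $t_0=1$ and $t_n=1+(n-1)/\varrho$ for $n\ge1$. The Chambolle–Dossal form of FISTA is
$$x_0=x_1,\qquad w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad\theta_n=\frac{t_{n-1}-1}{t_n},\qquad x_{n+1}=Uw_n.\tag{5.2}$$
Write $\Phi_n=\Phi(x_n)$ and $\delta_n=\|x_n-x_{n-1}\|^2$. It is proved in [12] that $\{x_n\}$ converges weakly to a point of $\Gamma$ and that, for $p\in\Gamma$,
$$\sum_{n\ge2}n(\Phi_n+\delta_n)<\infty,\qquad\|x_n+t_n(x_{n+1}-x_n)-p\|\le\|x_1-p\|.\tag{5.3}$$
Here $\theta_n\to1$, so (C3) fails. Nevertheless, the result persists.

**Theorem 5.2.** *For $\varrho>2$, method (5.2) satisfies conclusions (i) and (ii) of Theorem 4.1, with the set $\Sigma$ of the pair (3.1).*

*Proof.* The mapping $U$ is a composition of two firmly nonexpansive mappings, so it is $\frac23$-averaged. Hence $\tilde F$ and $\tilde R=\frac{\sqrt3}2\tilde F$ satisfy (2.1). The iteration $x_{n+1}=Ux_n$ is balanced for this pair, with $\eta=1$, $\alpha=\|\tilde Rw\|^2$ and $\beta=2\|\tilde Rw\|$. It is also balanced for (3.1). By Theorem 4.1, the two pairs have the same $\Sigma$.

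The proof of Theorem 4.1 used only (P1)–(P3). So it suffices to verify these properties for (5.2) and the pair $(\tilde F,\tilde R)$.

Put $u_n=\tilde Fw_n$ and $V=\sum_{n\ge2}(2t_{n-1}-1)\delta_n<\infty$. Since $\|u_n\|^2\le2\delta_{n+1}+2\theta_n\delta_n$,
$$\sum t_n\|u_n\|^2\le2V,\qquad\sum t_n\theta_n(1+\theta_n)\delta_n\le V.\tag{5.4}$$
With $\xi_n=\theta_n(1+\theta_n)\delta_n+\varepsilon_n$, recursion (4.2) gives by induction
$$c_{n+1}=\Big(1-\frac1{t_n}\Big)c_n+\frac1{t_n}\sum_{k\le n}t_k\xi_k.$$
As $\sum1/t_n=\infty$, we have $c_n\to c=\sum t_k\xi_k$ whenever this series converges.

By monotonicity of $\tilde F$, (4.1) holds with $h_n=1$, $\varepsilon_n=\|u_n\|^2$ and $K_0=0$. Lemma 4.1 and (5.4) give (P1). By (5.3) and convexity, $\|x_n-p\|\le\|x_1-p\|$ for all $n$, which gives (P2).

For (P3), put $g=\tilde Fz$ and $\pi(z)=\langle g,z-p\rangle$. By (5.1), $\Phi(Uz)+\frac12\|g\|^2\le\pi(z)$. Applying (5.1) to the pairs $(w_n,Uz)$ and $(z,x_{n+1})$, we obtain
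$$\|x_{n+1}-z\|^2-\|w_n-z\|^2\le2\big(\Phi(Uz)-\Phi_{n+1}\big)+2\langle u_n,g\rangle,$$
$$2\langle g,w_n-z\rangle\le2\big(\Phi_{n+1}-\Phi(Uz)\big)+2\langle u_n,g\rangle.$$
Choose $h\in(0,1)$ with $2(1+2h)/\varrho<1-h$. Add $h$ times the second inequality to the first, and use $4\|u_n\|\|g\|\le h\|u_n\|^2+4\|g\|^2/h$. This gives (4.1) with
$$h_n=h,\qquad\varepsilon_n=h\|u_n\|^2-2(1-h)\Phi_{n+1},\qquad K_0=4/h^2.$$
By (5.3) and (5.4), the limit $c$ exists, and
$$c\le(1+2h)V-2(1-h)\sum_{n\ge2}t_{n-1}\Phi_n.$$

For $n\ge2$, (5.1) applied to $(w_n,x_n)$ gives
$$2\Phi_{n+1}+\delta_{n+1}\le2\Phi_n+\theta_n^2\delta_n.\tag{5.5}$$
Since $2\Phi_2+\delta_2\le2\pi(x_1)$, we get $\Phi_n\le\pi(x_1)$ for all $n\ge2$. Multiplying (5.5) by $t_n^2$ and summing, we also get
$$V\le2\pi(x_1)+2\sum_{n\ge2}(t_n^2-t_{n-1}^2)\Phi_n.$$
Consequently,
$$c\le6\pi(x_1)+2\sum_{n\ge2}\big[(1+2h)(t_n^2-t_{n-1}^2)-(1-h)t_{n-1}\big]\Phi_n.$$
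Since $(t_n^2-t_{n-1}^2)/t_{n-1}\to2/\varrho$, only finitely many brackets are positive. Thus $c\le M_1\pi(x_1)$, with $M_1$ depending only on $\varrho$ and $h$. Lemma 4.1(ii) gives (P3). □

**5.3. Monotone inclusion problem.** Let $B$ be maximal monotone on $H$, with $B^{-1}0\ne\emptyset$, and fix $s\in[0,1)$. A hybrid proximal extragradient step [23] has the form $w^+=w-\eta u$, where, for some $v\in H$ and $\epsilon\ge0$,
$$\langle u-g,v-y\rangle\ge-\epsilon\ \text{ whenever }g\in By,\qquad\|\eta u+v-w\|^2+2\eta\epsilon\le s^2\|v-w\|^2.\tag{5.6}$$
Under their usual assumptions, the proximal point, forward–backward, Tseng and Korpelevich methods take such steps [20, 23, 24].

**Theorem 5.3.** *Consider a method started at $x_0=x_1$ that takes steps (5.6) from $w_n=x_n+\theta_n(x_n-x_{n-1})$. Assume that $0<a\le\eta_n\le b<\infty$ and that (C3) holds with $\kappa=(1-s)/(1+s)$, all constants being independent of the starting point. Then the conclusions of Theorem 4.1 hold with $F=R=I-J_1^B$. In particular, whether the method converges strongly from every starting point depends only on $B$.*

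*Proof.* Let $g=Fz\in B(z-g)$. By (5.6),
$$\langle u-g,w-z\rangle\ge\langle u-g,w-v-g\rangle-\epsilon.$$
This gives (3.2) with $\alpha=\langle u,w-v\rangle-\epsilon$ and $\beta=\|u\|+\|w-v\|$. Also,
$$\Delta=\|w-v\|^2-\|\eta u+v-w\|^2-2\eta\epsilon\ge(1-s^2)\|w-v\|^2,$$
so $\alpha\ge0$. Since $\eta\|u\|\le(1+s)\|w-v\|$ and $a\le\eta\le b$, (3.3) follows. □

## 6. EXAMPLES

Weak and strong convergence coincide in finite dimensions, so our examples are analytic. The first shows that relative weights matter.

**Example 6.1.** Let $H_1=L^2(\mathbb R)$, and let $L=d/d\xi$, which is skew-adjoint. Consider the unit vectors
$$\phi_{a,v}(\xi)=(\pi v)^{-1/4}e^{-(\xi-a)^2/(2v)},\qquad a\in\mathbb R,\ v>0.$$
Let $C$ be the closed convex cone generated by those with $v\ge a^2$. Put $H_2=H_1\times H_1$ and
$$Ax=(x,x),\qquad B_1=-\mu L,\qquad B_2=L\times N_C,\qquad T=I,$$
where $\mu>0$. Then $\Gamma=\{0\}$ and $F=G+I-P_C$, where
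$$G=2I-(I-\mu L)^{-1}-(I+L)^{-1}$$
is monotone. We claim that $\Sigma=\{(0,0)\}$ if and only if $\mu=1$.

Let $\mu=1$. Then $G=2(I-P)$, where $P=(I-L^2)^{-1}=\int_0^\infty e^{-t}e^{tL^2}dt$. The heat semigroup $e^{tL^2}$ sends $\phi_{a,v}$ to a positive multiple of $\phi_{a,v+2t}$. So $P$ preserves $C$, and hence so does $e^{-tG}=e^{-2t}e^{2tP}$. For $x\in C$, we therefore have $S(t)x=e^{-tG}x$, which tends strongly to $0$ by Plancherel's theorem. Every trajectory approaches $C$ in norm, and $E$ is nonexpansive and constant on trajectories. Thus $E\equiv(0,0)$.

Now let $\nu=1-\mu\ne0$. For $t>0$, put $s=\nu t/2$, $x(t)=\phi_{s,s^2}$ and
$$k(t)=-\dot x(t)-\nu Lx(t)=\frac1t\big(s\,\partial_a\phi-2s^2\,\partial_v\phi\big)\Big|_{(a,v)=(s,s^2)}.$$
By scaling, $\|k(t)\|=O(t^{-1})$ and $\|L^2x(t)\|=O(t^{-2})$. Differentiating the formula
$$\langle\phi_{a,v},\phi_{b,u}\rangle=\Big(\frac{2\sqrt{uv}}{u+v}\Big)^{1/2}e^{-(a-b)^2/(2(u+v))},$$
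we obtain
$$\langle k(t),\phi_{b,u}\rangle=-\frac{\langle x(t),\phi_{b,u}\rangle}{t}\left[\frac{u+s^2-2sb}{2(u+s^2)}+\frac{s^2(b-s)^2}{(u+s^2)^2}\right].$$
This is nonpositive for $u\ge b^2$, and it vanishes at $(b,u)=(s,s^2)$. Hence $k(t)\in N_C(x(t))$.

Let $y(t)=S(t-t_0)x(t_0)$ and $g=y-P_Cy$. Then $\|x-y\|\le2$. Monotonicity of $N_C$ gives
$$\langle k-g,x-y\rangle\ge\|g\|^2-\langle k,g\rangle\ge-\tfrac14\|k\|^2.$$
Expanding the resolvents gives $\|Gx-\nu Lx\|\le(1+\mu^2)\|L^2x\|$. Since $G$ is monotone,
$$\frac12\frac{d}{dt}\|x-y\|^2\le2(1+\mu^2)\|L^2x\|+\frac14\|k\|^2=O(t^{-2}).$$
For large $t_0$, it follows that $\|y(t)\|\ge\frac12$ for all $t\ge t_0$. This proves the claim.

Finally, consider (1.1) with $B_1=-L/2$, the same $A$ and $B_2$, $\lambda=1$ and $\gamma\in(0,1)$. By Remark 3.2, it corresponds to $\mu=1/(2\gamma)$. By Theorem 4.1, *it converges strongly from every starting point if and only if $\gamma=\frac12$.* By Theorem 5.1, no split feasibility problem behaves in this way.

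The second example shows that $T$ cannot be merely demimetric. It uses a spiral of the kind found in [15, 17].

**Example 6.2.** Let $\{e_j\}_{j\ge1}$ be the standard basis of $\ell_2$. Divide the quarter circle from $e_j$ to $e_{j+1}$ into $2^{j+2}$ equal arcs. List all division points in order as $v_1=e_1,v_2,\dots$. Put $z_1=e_1$ and $z_{n+1}=\langle z_n,v_{n+1}\rangle v_{n+1}$. Then $z_n\rightharpoonup0$, while $\|z_n\|$ decreases strictly to a limit of at least $1-\pi^2/32>\frac12$.

Define $Tz_n=z_{n+1}$, and $Tx=0$ at all other points. Then $\operatorname{Fix}T=\{0\}$ and $\langle x,x-Tx\rangle=\|x-Tx\|^2$. So $T$ is $(-1)$-demimetric. Also, $x_k-Tx_k\to0$ forces $x_k\rightharpoonup0$, so $I-T$ is demiclosed at zero.

Take $B_1=0$, $B_2=0$, $\sigma=\lambda_n=1$ and $\theta_n=0$. With a constant step size, Algorithm 3.1 becomes $x_{n+1}=(1-\gamma)x_n+\gamma Tx_n$. For $\gamma=1$, it does not converge strongly from $z_1$.

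For $\gamma=\frac12$, it converges strongly from every point. Indeed, each point outside $\{z_n\}$ is halved. The image of $z_n$ has norm strictly between $\|z_{n+1}\|$ and $\|z_n\|$, so it lies outside the spiral. The next iterate has norm below $\frac12$, and the spiral is never met again.

## 7. CONCLUSION

For a consistent split null point problem coupled with a strict pseudo-contraction, we showed that all balanced methods have the same set of ends, up to closure. Within this class, self-adaptive step sizes, inertia and the choice between sequential and parallel splitting neither create nor destroy strong convergence from all starting points. Whether a device such as viscosity is needed is decided by the operators and their relative weights, and for split feasibility by $A$, $C$ and $Q$ alone. The examples show that the dependence on the weights is real, and that the theorem does not extend to all demimetric mappings.
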